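\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{axiom}{Axiom}
\newtheorem{example}{Example}

\title{When Continuity Need Not Be Assumed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
I characterize when continuity of a preference on a finite-dimensional space of lotteries or acts can be derived instead of assumed. Countably many universal and existential axioms, stated in terms of comparisons and polynomial inequalities, can replace continuity if and only if the indifference relation is a countable union of semialgebraic sets. With arbitrary falsifiable axioms and fixed best and worst alternatives, finitely many observations certify continuity in a convex, analytic or tame parametric model if and only if they identify the preference. For betweenness and rank-dependent utility with three or more prizes, continuum many observations are needed.
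\end{abstract}

\section{Introduction}
Representation theorems usually combine behavioral axioms, which a few choices can refute, with a continuity axiom, which on its own finite data can neither refute nor confirm. \citet{bauch} shows that expected utility over finitely many prizes can do without the latter: given Independence, it is enough that finitely many indifferences in general position exist. I determine how far this phenomenon extends. Since a failed attempt with one set of axioms says nothing about the next, the results quantify over axiom systems.

The first answer is that the phenomenon is algebraic. Call an axiom elementary if it asserts the existence of finitely many numbers such that all lotteries obey a rule made of comparisons and polynomial inequalities. A continuous preference fulfills countably many elementary axioms that imply Mixture Continuity if and only if its indifference relation is a countable union of semialgebraic sets (Theorem~\ref{thm:pref}). The remaining results fix a best and a worst lottery and use their mixtures as a utility scale. If utility on this scale is smooth, the condition says that it solves a single polynomial equation. A tame parametric model, which includes any model given by a formula in powers, exponentials and logarithms, has a finite elementary axiomatization if and only if it is semialgebraic (Theorem~\ref{thm:model}). Thus weighted utility and disappointment aversion can do without continuity, whereas Prelec's probability weighting and multiplier preferences cannot. Rank-dependent utility with weighting function $s^\gamma$ can do so exactly when $\gamma$ is rational.

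The second answer places no restriction on the language of the axioms. Grant all falsifiable implications of a model that is convex, analytic or tame. Then finitely many observations certify that a preference is continuous if and only if they determine the entire preference (Theorem~\ref{thm:data}). In a tame model with $d$ parameters, $d$ indifferences generically suffice. In the maxmin model, finitely many suffice exactly when the set of priors is a polytope. In the betweenness and rank-dependent models with at least three prizes, no set of fewer than continuum many observations suffices, even if it comes from an expected utility maximizer.

The closest results are those of \citet{bauch} and \citet{ozbek}, who replace continuity by the existence of suitable indifferences in expected utility theory, against the background of the lexicographic representation of \citet{hausner}. \citet{segal} instead keeps continuity and weakens universal axioms to existential ones. The study of the logical form of axioms goes back to \citet{scott}, and \citet{ces} use it to describe the falsifiable content of a theory. It is classical that Archimedean axioms are not first-order \citep[Chapter~21]{luce}. That argument enlarges the set of alternatives. It does not settle what can be derived on the fixed real simplex, as \citeauthor{bauch}'s theorem illustrates. I use compactness on a fixed domain, as \citet{gks} do for other purposes, in an argument akin to the definability theorem of \citet{beth}. Finally, \citet{cel} show that a preference known to be continuous is determined by countably many comparisons. Here, continuity is what the comparisons have to establish.

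Section~\ref{sec:framework} introduces the framework and states the characterizations. Section~\ref{sec:relation} applies them to familiar models of risk and ambiguity. Proofs are collected in the appendix.

\section{Framework and Analysis}\label{sec:framework}
Let $\L\subseteq\R^n$, $n\geq1$, be a convex polytope with non-empty interior. The leading cases are the simplex of lotteries over prizes $x_0,\ldots,x_n$ and the cube of utility-valued acts on $n$ states. I refer to elements of $\L$ as lotteries throughout. A \emph{preference} is a complete and transitive relation $\succeq$ on $\L$. It is \emph{continuous} if $\succ$ is open in $\L\times\L$. Axioms \emph{imply} a property if every preference fulfilling them has that property. Every continuous preference fulfills the following three axioms, where $p,q,r$ range over $\L$.

\begin{axiom}[Mixture Continuity, MC]
The weights $\alpha\in[0,1]$ with $\alpha p+(1-\alpha)q\succeq r$ form a closed set, and so do those with $r\succeq\alpha p+(1-\alpha)q$.
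\end{axiom}
\begin{axiom}[Solvability, Sol]
If $p\succeq q\succeq r$, some mixture of $p$ and $r$ is indifferent to $q$.
\end{axiom}
\begin{axiom}[Archimedean, Arch]
If $p\succ q\succ r$, the open segment between $p$ and $r$ contains a lottery strictly better than $q$ and one strictly worse than $q$.
\end{axiom}

A set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. An axiom is \emph{elementary} if it has the form
\begin{equation}\label{eq:elementary}
\exists z\in\R^k\quad\forall p_1,\ldots,p_m\in\L\colon\quad\varphi(z,p_1,\ldots,p_m),
\end{equation}
where $\varphi$ is a finite Boolean combination of statements $p_i\succeq p_j$ and semialgebraic conditions on $(z,p_1,\ldots,p_m)$. The coordinates of $z$ are its \emph{witnesses}. It is \emph{universal} if $k=0$. A mixture can be written as a further lottery tied to the others by a semialgebraic condition. Hence Independence, Betweenness, stochastic dominance, the sure-thing principle, certainty and comonotonic independence, and uncertainty aversion are all universal. \emph{Existential} axioms $\exists p_1,\ldots,p_m\colon\varphi$, such as those of \citet{bauch} and \citet{ozbek}, are elementary, with the coordinates of the lotteries as witnesses. So are finite conjunctions and disjunctions of elementary axioms. In Sol and Arch, by contrast, the quantifiers come in the opposite order: they ask for new witnesses for every triple of lotteries.

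To speak of the utility function of a preference, fix distinct $e_0,e_1\in\L$ and write $e_t:=te_1+(1-t)e_0$ for $t\in[0,1]$. The next axiom is universal.

\begin{axiom}[Calibration, CAL]
$e_1\succeq p\succeq e_0$ for all $p$, and $e_t\succ e_s$ whenever $t>s$.
\end{axiom}

For a continuous preference fulfilling CAL, let $U(p)$ be the unique number with $p\sim e_{U(p)}$. This is the probability equivalent of a lottery, or the certainty equivalent of an act. It identifies such preferences with the continuous functions $U\colon\L\to[0,1]$ that satisfy $U(e_t)=t$.

\begin{thm}\label{thm:pref}
For a continuous preference $\succeq$ on $\L$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\succeq$ fulfills a countable family of elementary axioms that implies MC.
\item $\succeq$ is the only preference that fulfills some countable family of universal axioms.
\item $\{(p,q)\mid p\sim q\}$ is a countable union of semialgebraic sets.
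\end{enumerate}
If $\succeq$ fulfills CAL, then MC may be replaced by Sol or by Arch in (i). If, in addition, $U$ is $C^\infty$ on the interior of $\L$, the statements are equivalent to:
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $U$ is semialgebraic.
\end{enumerate}
\end{thm}

The proof has three steps. First, the strict preference can be recorded in countably many universal axioms, after which the only remaining freedom is to break ties. Second, if the axioms forbid breaking a tie, then finitely many of their instances already do. Third, the ties protected by deductions of a given size form a semialgebraic set. Under smoothness, a category argument merges the countably many pieces into one equation.

I now turn from single preferences to theories. A \emph{model} is a non-empty set $\M$ of continuous preferences fulfilling CAL, regarded as a set of functions $U$. Axioms \emph{characterize} $\M$ if the preferences fulfilling them are exactly its members. A model $\M=\{U_\theta\mid\theta\in\Theta\}$, with $\Theta$ a subset of a Euclidean space, is \emph{semialgebraic} if the map $(\theta,p)\mapsto U_\theta(p)$ can be chosen semialgebraic. It is \emph{tame} if this map can be chosen definable in the structure $\R_{\mathrm{an},\exp}$ of \citet{vdDM}. Tameness allows any specification built in finitely many steps from arithmetic, real powers, $\exp$, $\ln$, maxima, minima and implicit equations. The parametrization can always be taken injective, and $\dim\M:=\dim\Theta$ is then independent of its choice. Finally, any model is called \emph{analytic} if each member is analytic on the interior of $\L$.

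For a tame model $\M$ of dimension $d$, consider the following axioms. A \emph{comparison} is a statement of the form $p\succ q$ or $p\sim q$.

\begin{axiom}[Consistency, CON$_N(\M)$]
Any $N$ comparisons made by $\succeq$ are jointly made by some member of $\M$.
\end{axiom}
\begin{axiom}[Indifferent Points, IP$(\M)$]
There are $d$ indifferences $p_1\sim e_{t_1},\ldots,p_d\sim e_{t_d}$ of $\succeq$ that are jointly shared by only finitely many members of $\M$.
\end{axiom}

The second axiom adapts the one of \citet{bauch}, with finiteness in the role of linear independence. If $\M$ is semialgebraic, quantifier elimination removes the reference to $\M$ and turns the first axiom into a universal one and the second into an existential one.

\begin{proposition}\label{prop:ip}
Let $\M$ be tame of dimension $d$. For some $N$, CON$_N(\M)$ and IP$(\M)$ characterize a tame submodel $\M^*\subseteq\M$ with $\dim(\M\setminus\M^*)<d$. If $\M$ is analytic, then $\M^*=\M$.
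\end{proposition}

Axiomatizations of this kind account for every tame model that has a finite elementary axiomatization at all.

\begin{thm}\label{thm:model}
For a tame model $\M$ of dimension $d$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\M$ is characterized by finitely many elementary axioms.
\item $\M$ is semialgebraic.
\item $\M$ is a union of at most $d+1$ semialgebraic models $\M_j$, each characterized by the universal axiom CON$_{N_j}(\M_j)$, for some $N_j$, and the existential axiom IP$(\M_j)$.
\end{enumerate}
\end{thm}

Even without tameness, finitely many elementary axioms can only replace continuity in a finite-dimensional model.

\begin{proposition}\label{prop:dim}
Suppose that all members of a model $\M$ fulfill one elementary axiom with $k$ witnesses that implies MC. Then, for any $p_1,\ldots,p_m\in\L$, the set $\{(U(p_1),\ldots,U(p_m))\mid U\in\M\}$ is covered by countably many semialgebraic sets of dimension at most $k$. A semialgebraic model of dimension $d$ can be characterized with $d$ witnesses, but not with fewer.
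\end{proposition}

So far, axioms were stated with polynomials. I now drop this restriction. An arbitrary property of preferences is \emph{falsifiable} if every preference violating it makes finitely many comparisons that are incompatible with it. It is \emph{verifiable} if its negation is falsifiable, cf.\ \citet{kelly}. Any conjunction of falsifiable properties is falsifiable. A set $D$ of comparisons \emph{certifies continuity in $\M$} if some falsifiable property shared by all members of $\M$, together with $D$, implies MC.

\begin{thm}\label{thm:data}
Let the model $\M$ be convex as a set of functions, or analytic, or tame. For $U\in\M$, the following are equivalent:
\begin{enumerate}[(i)]
\item Finitely many comparisons made by $U$ certify continuity in $\M$.
\item Finitely many comparisons made by $U$ distinguish it from all other members of $\M$.
\end{enumerate}
Moreover, $\M$ is characterized by a falsifiable and a verifiable property if and only if (ii) holds for every member.

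In an arbitrary model, (i) still implies a local form of (ii): every point of a dense open subset of $\L$ has a neighborhood on which $U$ is determined, within $\M$, by finitely many of its comparisons.
\end{thm}

The indifferences in \citeauthor{bauch}'s theorem determine a non-constant expected utility up to sign and normalization. Theorem~\ref{thm:data} shows that this is no accident of his axiom.

\section{Relation to Familiar Models}\label{sec:relation}
For risk, let $\L$ be the simplex with $n\geq2$, and let $e_0,e_1$ be the sure prizes $x_0,x_n$. For ambiguity, let $\L=[0,1]^n$ with $n\geq 2$, and let $e_t$ be the constant act $t$.

\begin{example}
Expected utility is semialgebraic and analytic of dimension $n-1$, so Proposition~\ref{prop:ip} asks for $n-1$ indifferences, as does \citet{bauch}. Weighted utility \citep{chew} can be normalized to
\[
U(p)=\frac{\sum_i p(x_i)v_iu_i}{\sum_i p(x_i)v_i},\qquad u_0=0,\quad u_n=v_0=v_n=1,
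\]
with $u_i\in[0,1]$ and $v_i>0$. It is therefore characterized by one universal axiom and the existence of $2n-2$ suitable indifferences. Disappointment aversion \citep{gul} and Choquet expected utility are semialgebraic as well, and thus have finite elementary axiomatizations by Theorem~\ref{thm:model}.
\end{example}

The \emph{rank-dependent model} \citep{quiggin} consists of the functions $U=w^{-1}\circ V$, where
\[
V(p)=\sum_{i=1}^n(u_i-u_{i-1})\,w(G_i(p)),\qquad G_i(p)=\sum_{j\geq i}p(x_j),
\]
$0=u_0<\ldots<u_n=1$, and $w$ is an increasing bijection of $[0,1]$.

\begin{example}\label{ex:rdu}
Let $w$ be smooth with positive derivative on $(0,1)$, so that $U$ is smooth on the interior of $\L$. For $r_s:=sx_n+(1-s)x_1$ we have $V(r_s)=u_1+(1-u_1)w(s)$. Hence $U(r_s)-U(r_0)$ is asymptotic to a positive multiple of $w(s)$ as $s\to0$. If $U$ is semialgebraic, $w$ must therefore be asymptotic to a multiple of a rational power. By Theorem~\ref{thm:pref}, elementary axioms can replace continuity for $w(s)=s^\gamma$ if and only if $\gamma$ is rational. They never can for the function $w(s)=\exp(-(-\ln s)^\alpha)$, $0<\alpha<1$, of \citet{prelec}. In particular, no model containing one such preference has a countable elementary axiomatization.

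The language matters here. For fixed $u$, Prelec's one-parameter family is tame and analytic. One indifference thus certifies continuity in it by Proposition~\ref{prop:ip}, but only through a Consistency axiom that is not elementary.
\end{example}

\begin{example}
Multiplier preferences \citep{hansen} are given by $U(f)=-\lambda\ln\sum_i\pi_i\exp(-f_i/\lambda)$, with $\lambda>0$ and a prior $\pi$ of full support. The ratio of the first two partial derivatives of $U$ is $(\pi_1/\pi_2)\exp((f_2-f_1)/\lambda)$, so $U$ is not semialgebraic. Consequently, whichever countably many elementary axioms such a preference fulfills, they are also fulfilled by a preference that violates MC.
\end{example}

For the large non-parametric models, no choice of language helps. The \emph{betweenness model} \citep{dekel} consists of all continuous preferences with CAL in which a proper mixture of $p$ and $q$ is ranked strictly between them if $p\succ q$, and is indifferent to them if $p\sim q$.

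\begin{proposition}\label{prop:continuum}
Let $\M$ be the betweenness model or the rank-dependent model, with $n\geq2$, and let $U\in\M$. No set of fewer than continuum many comparisons made by $U$ certifies continuity in $\M$.
\end{proposition}

Two of the three lemmata in \citet{bauch} use only Betweenness. Yet weakening Independence to Betweenness raises the number of required observations from $n-1$ to the cardinality of the continuum. The \emph{maxmin model} \citep{gilboa} lies in between. It consists of the functions $U_C(f)=\min_{\pi\in C}\pi\cdot f$ for non-empty, closed and convex sets $C$ of priors.

\begin{proposition}\label{prop:maxmin}
Finitely many comparisons made by $U_C$ certify continuity in the maxmin model if and only if $C$ is a polytope.
\end{proposition}

\appendix
\section{Proofs}
\renewcommand{\thealemma}{\Alph{section}\arabic{alemma}}

The following standard facts are used. For (F1) and (F2), see \citet{bcr}. Facts (F3) and (F4) hold both when ``definable'' means semialgebraic and when it means definable in $\R_{\mathrm{an},\exp}$, see \citet[Chapters 3, 4 and 6]{vdD} and, for analyticity, \citet{vdDM}. I set $\dim\emptyset=-\infty$.
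\begin{enumerate}[(F1)]
\item Quantifying over real variables preserves semialgebraicity (Tarski--Seidenberg). A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial.
\item A semialgebraic $C^\infty$ function on an open set is analytic. A semialgebraic function on $(0,\epsilon)$ either vanishes near $0$ or is asymptotic there to $cs^r$ with $c\neq0$ and $r$ rational.
\item Finitely many definable sets and functions admit a compatible cylindrical decomposition into finitely many cells, which are connected analytic manifolds on which the functions are analytic. Definable equivalence relations have definable sets of representatives. The finite fibers of a definable map have bounded size. The points whose fiber has dimension $i$ form a definable set $Y_i$, and its preimage has dimension $\dim Y_i+i$.
\item If a bounded definable function on $B\times\L$ is continuous in its second argument, then $B$ has a finite partition into definable sets $B_i$ such that the function is continuous on each $B_i\times\L$.
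\end{enumerate}

Let $\W$ be the set of all preferences. As a closed subset of $\{0,1\}^{\L\times\L}$, it is compact. The falsifiable properties are its closed subsets. Each comparison defines a clopen subset, and so does each \emph{instance} of a universal axiom, i.e., its formula with specific lotteries inserted.

Given finitely many universal axioms and $p_1,\ldots,p_N\in\L$, call a weak order $R$ on $\{1,\ldots,N\}$ \emph{admissible} if it ties $i$ and $j$ whenever $p_i=p_j$, and if all instances that involve only $p_1,\ldots,p_N$ hold when these lotteries are ranked by $R$. For each of the finitely many $R$, admissibility is a semialgebraic condition on $(p_1,\ldots,p_N)$. An admissible order extends to a preference on $\L$ that fulfills those instances, by putting all other lotteries into one bottom class.

I begin with three lemmata for Theorem~\ref{thm:pref}. A function $f$ \emph{satisfies an identity} of degree $N$ on a set if $P(p,f(p))=0$ on that set for some non-zero polynomial $P$ of degree at most $N$.

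\begin{alemma}\label{lem:equiv}
Under CAL, each of MC, Sol and Arch implies that every lottery is indifferent to some $e_t$.
\end{alemma}
\begin{proof}
For Sol this is immediate, and for MC it follows from connectedness of $[0,1]$. Assume Arch and suppose that $p$ is indifferent to no $e_t$. Then $e_1\succ p\succ e_0$. Let $t:=\sup\{s\mid p\succ e_s\}$. If $p\succ e_t$, Arch applied to $e_1\succ p\succ e_t$ gives $s>t$ with $p\succ e_s$. If $e_t\succ p$, Arch applied to $e_t\succ p\succ e_0$ gives $s<t$ with $e_s\succ p$. Both contradict the choice of $t$.
\end{proof}

\begin{alemma}\label{lem:roots}
For every $N$, the continuous functions on $\L$ that satisfy an identity of degree $N$ form a semialgebraic family. In particular, each of them is semialgebraic.
\end{alemma}
\begin{proof}
Write $P_a$ for the polynomial with coefficient vector $a$. Take a semialgebraic cylindrical decomposition in the variables $(a,p,t)$ that is compatible with the conditions $a\neq0$, $p\in\L$ and $P_a(p,t)=0$. Fix a cell $C$ of non-zero vectors $a$. Let $E_1,\ldots,E_l$ be the cells in the variables $(a,p)$ above $C$ whose sections $E_{i,a}$ are open subsets of $\R^n$ contained in $\L$. For $a\in C$, these sections are connected and their union is dense in $\L$. Since $P_a$ does not vanish on an open set, the zeros above $E_i$ form finitely many disjoint graphs of continuous semialgebraic functions $\xi_{i,j}$.

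If $f$ is continuous and $P_a(p,f(p))=0$ on $\L$, then $f$ equals a single $\xi_{i,j(i)}(a,\cdot)$ on $E_{i,a}$ by connectedness. Its graph is the closure of the union of these $l$ graphs. For each of the finitely many choices of $C$ and $j(\cdot)$, these closures form a semialgebraic family indexed by $a$. By (F1), it remains so when we keep only those $a$ for which the closure is the graph of a continuous function on $\L$.
\end{proof}

The next proof follows the category method that \citet{corominas} used for polynomials.

\begin{alemma}\label{lem:smooth}
A $C^\infty$ function $f$ on an open interval $J$ whose graph is a countable union of semialgebraic sets is analytic.
\end{alemma}
\begin{proof}
Let $Z$ be the set of points of $J$ that have no neighborhood on which $f$ satisfies an identity. It is closed in $J$. Off $Z$, the function is analytic by Lemma~\ref{lem:roots}, applied to compact intervals, and (F2). It thus satisfies a single identity on each component of $J\setminus Z$, and by continuity on the closure of that component in $J$. Multiplying the polynomials of two adjacent components shows that $Z$ has no isolated points.

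Suppose $Z\neq\emptyset$. By (F1), the graph of $f$ is covered by the zero sets of countably many non-zero polynomials. Baire's theorem on $Z$ yields one of them, $P$, and an open interval $J'\subseteq J$ meeting $Z$ such that $g(s):=P(s,f(s))$ vanishes on $Z\cap J'$. As this set has no isolated points, all derivatives of $g$ vanish on it. Any component $G$ of $J'\setminus Z$ has an endpoint $a\in Z\cap J'$. On the part of $G$ near $a$, $g$ is semialgebraic by Lemma~\ref{lem:roots}, and it vanishes to infinite order at $a$. By (F2), it is zero near $a$ in $G$, and by analyticity on all of $G$. Hence $g=0$ on $J'$, contradicting $Z\cap J'\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pref}]
A \emph{box} is the intersection of $\L$ with a product of open intervals with rational endpoints. For each pair of boxes $B,B'$ such that $p\succ q$ for all $p\in B$ and $q\in B'$, regard this statement as a universal axiom. Do the same with $\sim$ in place of $\succ$. This gives countably many \emph{box axioms}, all fulfilled by $\succeq$. Since $\succ$ is open, any preference $\succeq'$ fulfilling them satisfies
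\begin{equation}\label{eq:refine}
p\succ q\implies p\succ' q.
\end{equation}

\noindent\emph{(i)$\Rightarrow$(ii).} In each axiom, fix witnesses that work for $\succeq$. This makes the axioms universal. Add the box axioms, and let $\succeq'$ fulfill the resulting family. Then $\succeq'$ satisfies MC and \eqref{eq:refine}. It remains to rule out that $p\sim q$ but $p\succ'q$.

By MC and connectedness of segments, any two lotteries that $\succeq'$ ranks strictly have a third one ranked strictly between them. So there is $r$ such that
\[
A_1:=\{y\mid p\succ'y\succ'r\}\quad\text{and}\quad A_2:=\{y\mid r\succ'y\succ'q\}
\]
are non-empty. By \eqref{eq:refine}, both lie in the closed set $I:=\{y\mid y\sim p\}$. Fix $a\in A_i$. For every $y\in\L$, MC gives $a+(y-a)/j\in A_i$ for large $j\in\mathbb N$. Thus the sets $a+j(A_i-a)$ cover $\L$. By Baire's theorem, the closure of $A_i$ contains a non-empty box $B_i$, which then meets $A_i$. Since $B_1,B_2\subseteq I$, a box axiom makes a point of $A_1$ indifferent under $\succeq'$ to a point of $A_2$, a contradiction.

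Suppose instead that $\succeq$ fulfills CAL and that the axioms imply Sol or Arch. Add CAL to the family as well. By Lemma~\ref{lem:equiv}, each $p$ satisfies $p\sim'e_t$ for some $t$, and \eqref{eq:refine} forces $t=U(p)$. Again $\succeq'$ equals $\succeq$.

\noindent\emph{(ii)$\Rightarrow$(i).} This holds because $\succeq$ fulfills MC, Sol and Arch.

\noindent\emph{(ii)$\Rightarrow$(iii).} Enumerate the axioms. For $N\geq2$, let $S_N$ be the set of pairs $(p_1,p_2)$ for which there are $p_3,\ldots,p_N\in\L$ such that every order admissible for the first $N$ axioms and $p_1,\ldots,p_N$ ties $1$ and $2$. By (F1), $S_N$ is semialgebraic. The order induced by $\succeq$ is admissible, so all pairs in $S_N$ are indifferent.

Conversely, let $p\sim q$. By (ii), no element of $\W$ fulfills all instances and ranks $p,q$ strictly. By compactness, the same is true for some finite set of instances. Choose $N$ so large that these belong to the first $N$ axioms and that their lotteries fit into a list $p,q,p_3,\ldots,p_N$, with repetitions if needed. Admissible orders extend to preferences fulfilling these instances, so they tie $1$ and $2$. Hence $(p,q)\in S_N$, and the indifference relation equals $\bigcup_NS_N$.

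\noindent\emph{(iii)$\Rightarrow$(ii).} Take the box axioms and, for each semialgebraic piece $S$, the axiom that $(p,q)\in S$ implies $p\sim q$.

\noindent\emph{(iii)$\Leftrightarrow$(iv).} Clearly (iv) implies (iii). Under (iii), the graph $\{(p,t)\mid p\sim e_t\}$ of $U$ is a countable union of semialgebraic sets. By Baire's theorem and (F1), the projection of one of them contains an open ball, and $P(p,U(p))=0$ on this ball for a non-zero polynomial $P$. By Lemma~\ref{lem:smooth}, $U$ is analytic along each line through the center of the ball, within the interior of $\L$. The identity therefore extends to the interior, and by continuity to $\L$. Lemma~\ref{lem:roots} gives (iv).
\end{proof}

From now on, tame models are parametrized injectively, which (F3) permits. Two such parametrizations differ by a definable bijection and so have the same dimension.

\begin{alemma}\label{lem:eval}
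Let $\M$ be tame and let $B\subseteq\Theta$ be definable with $\dim B\geq j\geq0$. There are lotteries $p_1,\ldots,p_j$ with rational coordinates such that $\{(U_\theta(p_1),\ldots,U_\theta(p_j))\mid\theta\in B\}$ has dimension $j$.
\end{alemma}
\begin{proof}
The case $j=0$ is trivial. Let $j\geq1$ and argue by induction. By (F3) and (F4), we may shrink $B$ to a cell of dimension $j$ such that $U_\theta(p)$ is jointly continuous on $B\times\L$. Two distinct members differ at some rational $p_1$. Thus $h(\theta):=U_\theta(p_1)$ is continuous and non-constant on $B$.

Let $Y:=\{y\mid\dim h^{-1}(y)\geq j-1\}$. By (F3), $h^{-1}(\R\setminus Y)$ has dimension less than $j$, so $h^{-1}(Y)$ is dense in $B$. If $Y$ were finite, $h$ would take finitely many values and be constant by connectedness. Hence $Y$ is infinite and, being definable, contains an interval. For each $y\in Y$, the induction hypothesis provides rational $p_2,\ldots,p_j$ for $h^{-1}(y)$. One such list serves uncountably many $y$. The image of $B$ under evaluation at $p_1,\ldots,p_j$ then has infinitely many sections of dimension $j-1$. By (F3), it has dimension $j$.
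\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ip}]
Let $\M^*$ be the set of members that fulfill IP$(\M)$. Its parameter set is definable. By (F3), there is $J\geq 1$ such that a system $U_\theta(p_i)=t_i$, $i=1,\ldots,d$, with finitely many solutions has at most $J$. Put $N:=d+J$.

Members of $\M^*$ fulfill both axioms. Conversely, let $\succeq$ fulfill both, and consider the at most $J$ members that share its $d$ indifferences. If $\succeq$ differed from each of them, we could choose for each a comparison of $\succeq$ that it does not make. With the $d$ indifferences, these comparisons would violate CON$_N(\M)$. So $\succeq$ belongs to $\M$, and thus to $\M^*$.

If $d=0$, then $\M^*=\M$. Let $d\geq1$ and suppose that the parameter set $B$ of $\M\setminus\M^*$ has dimension $d$. By Lemma~\ref{lem:eval}, there is an evaluation map $\Phi(\theta)=(U_\theta(p_i))_{i\leq d}$ with $\dim\Phi(B)=d$. By (F3), the points with an infinite $\Phi$-fiber in $\Theta$ form a set of dimension less than $d$. Hence some $\theta\in B$ lies in a finite fiber, so $U_\theta\in\M^*$, a contradiction.

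The analytic case is a dimension count as in \citet{sontag}. Fix $\theta_0$, and let $Z\subseteq\Theta\setminus\{\theta_0\}$ be definable of dimension $j\geq1$. For $\theta\in Z$, the functions $U_\theta$ and $U_{\theta_0}$ agree only on a set of dimension at most $n-1$. Thus $\{(\theta,p)\in Z\times\L\mid U_\theta(p)=U_{\theta_0}(p)\}$ has dimension at most $j+n-1$, and its section at some $p$ has dimension less than $j$. Starting from $\Theta\setminus\{\theta_0\}$, at most $d$ such steps leave a finite set. Hence $U_{\theta_0}\in\M^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
\emph{(i)$\Rightarrow$(ii).} The axioms imply MC. By Theorem~\ref{thm:pref}, the graph of each $U_\theta$ is a countable union of semialgebraic sets. I first show that all members satisfy identities of a common degree.

Decompose $\Theta\times\L$ into cells on which $U_\theta(p)$ is analytic. Let $E$ be a cell whose sections $E_\theta$ are open in $\R^n$, and let $C$ be its projection to $\Theta$. Then $E$ is open in $C\times\R^n$. For $\theta\in C$, Baire's theorem and (F1) show that $U_\theta$ satisfies an identity on a ball in $E_\theta$, and hence on the connected set $E_\theta$. So $C=\bigcup_NC_N$, where $C_N$ consists of those $\theta$ for which $U_\theta$ satisfies an identity of degree $N$ on $E_\theta$.

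Let $\mu_1,\ldots,\mu_K$ be the monomials in $(p,t)$ of degree at most $N$. Then $\theta\in C_N$ means that the functions $\mu_i(p,U_\theta(p))$ are linearly dependent on $E_\theta$. Equivalently,
\[
\Delta(\theta,p_1,\ldots,p_K):=\det\big(\mu_i(p_j,U_\theta(p_j))\big)_{i,j\leq K}=0\quad\text{for all }p_1,\ldots,p_K\in E_\theta.
\]
The function $\Delta$ is analytic on its domain, which is a cell and thus a connected open subset of $C\times\R^{nK}$. It follows that $C_N$ is closed in $C$. By Baire's theorem, some $C_N$ has interior in $C$. For this $N$, $\Delta$ vanishes on an open set and hence everywhere, so $C_N=C$.

For each $\theta$, the open sections of the finitely many cells are together dense in $\L$. Multiplying their polynomials gives an identity for $U_\theta$ on $\L$ whose degree is bounded independently of $\theta$. By Lemma~\ref{lem:roots}, $\M$ is contained in a semialgebraic family of continuous functions. A function of this family belongs to $\M$ exactly if it takes values in $[0,1]$, maps each $e_t$ to $t$, and represents a preference fulfilling the finitely many axioms. By (F1), this is a semialgebraic condition on its parameter.

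\noindent\emph{(ii)$\Rightarrow$(iii).} The model $\M^*$ of Proposition~\ref{prop:ip} is semialgebraic of dimension $d$. Each of its members fulfills IP$(\M)$ and hence IP$(\M^*)$. Applying the proposition to $\M^*$ shows that CON$_N(\M^*)$, for some $N$, and IP$(\M^*)$ characterize $\M^*$. The remainder $\M\setminus\M^*$ is empty or a semialgebraic model of smaller dimension, and we conclude by induction.

\noindent\emph{(iii)$\Rightarrow$(i).} Finite conjunctions and disjunctions of elementary axioms are elementary, as one sees by giving them disjoint sets of variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
For $z\in\R^k$, consider two universal axioms: CAL and the given axiom with witnesses $z$. They define a compact set $K_z\subseteq\W$, and $\M\subseteq\bigcup_zK_z$. For $p\in\L$, let $T_N(z,p)$ be the set of $t\in[0,1]$ such that, for all $q_1,\ldots,q_N\in\L$, some order admissible for these two axioms and the list $p,e_t,q_1,\ldots,q_N$ ties $p$ and $e_t$. This is a semialgebraic condition on $(z,t)$. It holds for $t=U(p)$ whenever $U\in\M\cap K_z$.

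I claim that $T_N(z,p)$ is finite for all large $N$. By Lemma~\ref{lem:equiv}, the clopen sets $\{p\sim e_t\}$ cover $K_z$. By compactness, there are a finite set $F\subseteq[0,1]$ and finitely many instances that force $p\sim e_s$ for some $s\in F$. Let $q_1,\ldots,q_N$ include the lotteries of these instances and all $e_s$, $s\in F$. An admissible order tying $p$ and $e_t$ then ties $e_t$ and some $e_s$, so $t=s$ by CAL. Thus $T_N(z,p)\subseteq F$.

For each $N$, the set of $(z,t_1,\ldots,t_m)$ such that every $T_N(z,p_i)$ is finite and contains $t_i$ is semialgebraic and has finite fibers over $z$. Its dimension is at most $k$. The projections of these sets to $\R^m$ form the required cover.

Now let $\M$ be semialgebraic of dimension $d$. By Lemma~\ref{lem:eval}, some set of evaluations has interior in $\R^d$, so any characterization has $k\geq d$. If $d=0$, Consistency alone characterizes $\M$. If $d\geq1$, map the cells of $\Theta$ semialgebraically and injectively to disjoint subsets of $\R^d$, so that $\Theta\subseteq\R^d$. Then use the axiom that, for some $\theta\in\Theta$ and all $p,q$, we have $p\succeq q$ if and only if $U_\theta(p)\geq U_\theta(q)$.
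\end{proof}

The remaining results rest on the following criterion.

\begin{alemma}\label{lem:limit}
Let $D$ be any set of comparisons, and let $U_1,U_2,\ldots\in\M$ be such that each comparison in $D$ is made by all but finitely many $U_k$. If the numbers $U_k(p)$ are pairwise distinct for some $p$, then $D$ does not certify continuity in $\M$.
\end{alemma}
\begin{proof}
Let $\succeq^*$ be a cluster point of the sequence in $\W$. It makes all comparisons in $D$ and has every falsifiable property shared by the members of $\M$, including CAL. If $p\sim^*e_t$, then infinitely many $U_k$ would satisfy $U_k(p)=t$, which is impossible. By Lemma~\ref{lem:equiv}, $\succeq^*$ violates MC, and also Sol and Arch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
For a finite set $D$ of comparisons, let $\M[D]$ be the set of members that make them.

\noindent\emph{(ii)$\Rightarrow$(i).} Let $\M[D]=\{U\}$. Membership in the closure $\overline\M\subseteq\W$ is falsifiable. As $D$ defines an open set, every preference in $\overline\M$ that makes $D$ lies in the closure of $\M[D]$. It therefore equals $U$.

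\noindent\emph{(i)$\Rightarrow$(ii).} Let $D$ be as in (i). By Lemma~\ref{lem:limit}, the members of $\M[D]$ take a finite number $\nu(p)$ of values at each $p$. If $\M$ is convex, so is $\M[D]$, and hence $\M[D]=\{U\}$. If $\M$ is tame, $\M[D]$ is finite by Lemma~\ref{lem:eval} with $j=1$. If $\M$ is analytic, two distinct members agree only on a nowhere dense set. For an infinite sequence of distinct members, Baire's theorem would give a lottery at which they all differ, so $\M[D]$ is again finite. One further comparison for each other member of $\M[D]$ yields (ii).

If a falsifiable and a verifiable property characterize $\M$, then each member makes finitely many comparisons that imply the verifiable one, so (i) holds. Conversely, suppose that each member $U$ is singled out by a finite set $D_U$. Then $\M$ is characterized by membership in $\overline\M$ and the verifiable property of making all comparisons in some $D_U$.

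Finally, let $\M$ be arbitrary and $D$ as in (i). The function $\nu$ is finite as before, and lower semicontinuous because the members are continuous. By Baire's theorem, every non-empty open subset of $\L$ contains a ball on which $\nu$ is bounded. Let $\nu$ attain its maximum $m$ on that ball at $p_0$, and choose $m$ members of $\M[D]$ with distinct values at $p_0$. On a smaller ball around $p_0$ their values stay distinct, and so exhaust all values. By connectedness, every member of $\M[D]$ equals one of them on that ball. Thus $D$ and the comparison $p_0\sim e_{U(p_0)}$ determine $U$ there. The union of all such balls is open and dense.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:continuum}]
Let $D$ consist of fewer than continuum many comparisons made by $U$, and let $Q$ be the set of lotteries occurring in $D$. In both cases I construct $U_k\in\M$ that eventually make each comparison in $D$, and a lottery $p$ with $U(p)\neq U_k(p)\to U(p)$. Lemma~\ref{lem:limit} then applies to a subsequence.

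\noindent\emph{Rank-dependent utility.} Choose $s\in(0,1)$ different from all $G_i(q)$, $q\in Q$. Keep $u$, and let $w_k$ be an increasing bijection that equals $w$ outside $(s-1/k,s+1/k)$ and has $w_k(s)\neq w(s)$. For each $q\in Q$, eventually $V_k(q)=V(q)$. For $p:=r_s$ from Example~\ref{ex:rdu}, we have $V(p)\neq V_k(p)\to V(p)$. Since $V(p)>w(s)$, the inverses $w_k^{-1}$ and $w^{-1}$ agree on a fixed neighborhood of $V(p)$ for large $k$. Hence $U(p)\neq U_k(p)\to U(p)$.

\noindent\emph{Betweenness.} As in \citet{dekel}, for each $s\in(0,1)$ there is an affine function $\ell_s$ that has the sign of $U-s$ on $\L$. To see this, separate the convex sets $\{U>s\}$ and $\{U<s\}$ weakly by a non-constant affine $\ell_s$. It vanishes on $\{U=s\}$, as mixing with $e_1$ and $e_0$ shows. Every segment from one of the two sets to the other crosses $\{U=s\}$. So if $\ell_s$ vanished at a point of one set, it would vanish on all of the other, which has interior, a contradiction. Scale $\ell_s$ so that $\ell_s(e_r)=r-s$ for all $r$.

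Choose $t\in(0,1)\setminus U(Q)$. The hyperplane $\{\ell_t=0\}$ meets the interior of $\L$ and $n\geq2$. Thus there is $p\in\L$ with $U(p)=t$ that is not on the line through $e_0$ and $e_1$. Let $g$ be affine, zero on this line, and positive at $p$. For large $k$, put $a:=t-1/k>0$ and $b:=t+1/k<1$. By compactness, for small $\epsilon>0$ the function $\ell:=\ell_t+\epsilon g$ is negative on $\{U\leq a\}$ and positive on $\{U\geq b\}$. Put $\ell'_s:=\ell_s$ for $s\notin(a,b)$, put $\ell'_t:=\ell$, and interpolate linearly in $s$ on $[a,t]$ and on $[t,b]$.

If $U(q)\notin(a,b)$, set $U_k(q):=U(q)$. Otherwise, $s\mapsto\ell'_s(q)$ is positive at $a$, negative at $b$, and has at most one kink in between. It thus has a unique zero in $(a,b)$, which we take as $U_k(q)$. Then $\ell'_s$ has the sign of $U_k-s$ for every $s\in(0,1)$, we have $\ell'_s(e_r)=r-s$, and the level sets at $0$ and $1$ are unchanged. So $U_k$ is continuous, maps $e_r$ to $r$, and fulfills Betweenness. For each $q\in Q$, eventually $U_k(q)=U(q)$. Finally, $\ell(p)>0$ gives $t<U_k(p)<t+1/k$.
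\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:maxmin}]
The model is convex because $\alpha U_C+(1-\alpha)U_{C'}=U_{\alpha C+(1-\alpha)C'}$, and $U_C$ determines $C$ by separation. By Theorem~\ref{thm:data}, we need to decide when finitely many comparisons single out $U_C$.

Suppose they do. For each act involved, choose a minimizing prior in $C$. The convex hull of these priors assigns the same values to these acts, so it equals $C$.

Conversely, let $C$ be a polytope. After shifting and scaling vectors into the cube, there is a finite set $F$ of acts such that $C$ consists of the priors $\pi$ with $\pi\cdot f\geq U_C(f)$ for all $f\in F$, and such that each vertex of $C$ is the unique minimizer over $C$ of some $f\in F$. If $U_{C'}$ shares the indifferences $f\sim e_{U_C(f)}$, $f\in F$, then $C'\subseteq C$ and $C'$ contains every vertex of $C$. Hence $C'=C$.
\end{proof}
\end{document}
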